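# HOW MANY REPLICATES DOES A STEIN SMOOTHER NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating $n$ normal means when $k$ degrees of freedom are available for the unknown variance $\sigma^2$. We show that an estimate whose risk never exceeds that of the raw data has risk at least $n\sigma^2\varepsilon_k$ at every parameter point, where $\varepsilon_k$ is the value of a one-dimensional problem. We find $\varepsilon_k$ up to a factor $1+o(1)$ as $k\to\infty$. It decays exponentially, with $\log\varepsilon_k\sim-\kappa k$ and $1/\kappa\approx10.35$.

Conversely, let $n$ be large and let $k=O(\log n)$ be fixed or tend to infinity. Then any smoother, linear or not, can be modified to dominate the raw data for all means and variances. On signals close to a prescribed subspace of low dimension, such as Hölder regression functions, the added risk is at most $(1+o(1))n\sigma^2\varepsilon_k$. On such signals, about $10.35\log(1/\rho)$ replicates are thus necessary and sufficient to combine domination with a small average risk $\rho\sigma^2$. Li and Hwang's construction asks for a number of order $1/\rho$.

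*Keywords and Phrases:* constrained risk, minimax estimation, nonparametric regression, replication, Stein effect, unknown variance.

*AMS Subject Classification:* Primary 62C20, 62G08; Secondary 62J07.

## 1. Introduction

Let $y\sim N(\theta,\sigma^2I_n)$, with $\theta$ and $\sigma$ unknown, and let $S\sim\sigma^2\chi^2_k$, $k\ge1$, be independent of $y$. Write $R(\delta)=E\|\delta-\theta\|^2$, and call an estimate $\delta(y,S)$ *safe* if

$$R(\delta)\le n\sigma^2\quad\text{for all }\theta\in\mathbb R^n,\ \sigma>0. \tag{1.1}$$

For $n\ge3$, the estimate $\{1-(n-2)S/((k+2)\|y\|^2)\}y$ of James and Stein (1961) is safe. Its risk at $\theta=0$ is $\sigma^2\{2+2(n-2)/(k+2)\}$, and the second term is due to not knowing $\sigma$.

This term matters in nonparametric regression. Suppose that a function $f$ is observed $n_i$ times at each of the distinct points $x_1,\dots,x_n\in[0,1]$, with independent $N(0,\sigma^2)$ errors. Let $y_i$ be $\sqrt{n_i}$ times the average at $x_i$, and put $\theta_i=\sqrt{n_i}f(x_i)$. Then $S$ is the pure error sum of squares and $k=\sum(n_i-1)$ is the number of replicates. A good smoother has risk $n\sigma^2\rho_n$ with $\rho_n\to0$ when $f$ is smooth, but it is seldom safe.

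Li and Hwang (1984), using an estimate of Stein (1981), obtained safe smoothers by shrinking $y$ toward a linear smoother. Their Remark 1 treats unknown variance. The rate of the smoother is kept if $k\rho_n$ stays away from zero, and its asymptotic loss is kept if $k\rho_n\to\infty$. When $\rho_n\asymp n^{-4/5}$, this calls for at least of order $n^{4/5}$ replicates. One cannot simply estimate $\sigma$ from the residuals instead, because (1.1) must also hold for rough $f$. How many replicates are really needed?

The answer is governed by a sequence $\varepsilon_k$, defined in (2.2), which satisfies

$$\log\varepsilon_k=-\kappa k-(1+o(1))\sqrt{\frac{k\log k}{8}},\qquad \kappa=\frac{\log2}{2}-\frac14,\qquad \frac1\kappa=10.35\ldots \tag{1.2}$$

No safe estimate has risk below $n\sigma^2\varepsilon_k$ at any point. In the other direction, for large $n$ and moderate $k$, every smoother has a safe version whose risk is larger by at most $(1+o(1))n\sigma^2\varepsilon_k$ on signals near a pilot subspace. The critical number of replicates for such signals is therefore $\kappa^{-1}\log(1/\rho_n)$ to first order. The reason is that a smoother with few degrees of freedom is no worse than $y$ as long as noise accounts for half of its residual sum of squares. It is enough to test this, and the error of a test is exponentially small in $k$.

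The classical safe estimates for unknown variance are those of Baranchik (1970) and Efron and Morris (1976). Sclove, Morris and Radhakrishnan (1972) related positive-part estimates to preliminary tests. For shrinkage toward a point, the constant $\kappa$ is already attained by the positive-part James–Stein estimate with its constant doubled. However, all of Baranchik's estimates miss the second term of (1.2); see Example 3. Safe versions of particular nonlinear procedures have been given by Kuriki and Takemura (2000) for convex targets, and by Zhou and Hwang (2005) and Maruyama (2014) for thresholding. We know of no earlier bound in terms of $k$ that applies to all safe estimates and is shown to be sharp.

Problem (2.2) is a constrained risk problem in the spirit of Hodges and Lehmann (1952), Bickel (1983) and Brown and Low (1996). Disguising a random mean as noise, as in Theorem 1, is a familiar device; compare Baraud (2004) on confidence balls. Our clipping of the smoother borrows from the limited translation rules of Efron and Morris (1971).

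Section 2 gives the lower bound and the construction. Section 3 applies them to three examples, and Section 4 collects some remarks. The evaluation of $\varepsilon_k$ is carried out in the Appendix.

## 2. Main results

Let $P_b$ and $E_b$ refer to a variable $X\sim b\chi^2_k$, with density $g_{k,b}$ and distribution function $G_{k,b}$. We omit $b$ from the last two symbols when $b=1$. Call a function $c$ *feasible* if

$$E_b\{c(X)-b\}^2\le b^2\quad\text{for all }0<b\le1, \tag{2.1}$$

and define

$$\varepsilon_k=\inf\{E_1(1-c(X))^2:\ c\text{ feasible}\}. \tag{2.2}$$

The feasible functions form a convex set. Truncating $c$ to $[0,1]$ does not increase the left side of (2.1). The function $c_0(x)=\min\{1,x/(k+2)\}$ is feasible, because

$$E_b(c_0-b)^2\le E_b\{X/(k+2)-b\}^2=2b^2/(k+2),\qquad 0<b\le1. \tag{2.3}$$

Any feasible $c$ has $E_{1/4}\,c\le1/2$, and $g_{k,b}\le b^{-k/2}g_k$ for $b\le1$. Hence

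$$2^{-k-2}\le\varepsilon_k\le2/(k+2). \tag{2.4}$$

**Theorem 1.** *For all $n$ and $k$, every safe estimate $\delta$ satisfies $R(\delta)\ge n\sigma^2\varepsilon_k$ at every $(\theta,\sigma)$.*

*Proof.* After shifting and rescaling the estimate, we may take the point in question to be $(0,1)$. For $0<b\le1$, let $\sigma^2=b$ and give $\theta$ the prior $N(0,(1-b)I)$. Then $y\sim N(0,I)$ whatever $b$ is, and $S\sim b\chi^2_k$ is independent of $y$. The posterior mean is $(1-b)y$ and the Bayes risk is $nb(1-b)$. So (1.1) gives

$$E\|\delta-(1-b)y\|^2\le nb-nb(1-b)=nb^2 .$$

Put $c(s)=1-n^{-1}E\,y'\delta(y,s)$, where $y\sim N(0,I)$. This is defined for almost all $s$ and does not involve $b$. By the Cauchy–Schwarz inequality,

$$E\|\delta(y,s)-(1-b)y\|^2\ge n\{c(s)-b\}^2 .$$

Thus $c$ is feasible. The case $b=1$ now yields $R(\delta)\ge nE_1(1-c)^2\ge n\varepsilon_k$. □

To evaluate $\varepsilon_k$, define

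$$\pi(b)=1-\frac{b^2}{(1-b)^2},\qquad s_k=\max_{0<b<1/2}b\,G_k^{-1}(\pi(b)).$$

Put $t=s_k-2+k^{-1/8}$ and $w=k^{1/4}$, and let

$$\omega(x)=\begin{cases}1,&x<t-w,\\ (1+e^{(x-t)/2})^{-1},&|x-t|\le w,\\ 0,&x>t+w,\end{cases}\qquad\quad c^*=\omega c_0+(1-\omega). \tag{2.5}$$

The function $c^*$ is nondecreasing, and $c_0\le c^*\le1$. It is a smoothed preliminary test between the Stein factor $c_0$ and the factor $1$.

**Proposition 1.** *As $k\to\infty$,*

$$s_k=\frac k2-(1+o(1))\sqrt{\frac{k\log k}{2}},\qquad \varepsilon_k=(1+o(1))\,\frac{g_k(s_k)}{2e}, \tag{2.6}$$

*and (1.2) holds. For large $k$ the function $c^*$ is feasible, and*

$$E_1(1-c^*)^2=(1+o(1))\varepsilon_k,\qquad E_1(1-c^*)=O(k^{1/4}\varepsilon_k). \tag{2.7}$$

The proof is in the Appendix.

We turn to the construction. Let $\tilde f=\tilde f(y,S)$ be any measurable estimate of $\theta$; this is the smoother to be made safe. Fix a pilot, namely an orthogonal projection $P$ of rank $r\le n/2$, and write

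$$A=I-P,\qquad d=n-r,\qquad V=\|Ay\|^2 .$$

Choose $\gamma>0$, $\xi\in(0,1]$ and a feasible $c$ with $\xi c_0\le c\le1$. Put

$$\lambda=\frac{80}{\xi}\Big(\gamma+\frac{\sqrt k}{n}\Big),\qquad C=c\Big(\frac{dS}{(1+\lambda)V}\Big).$$

Let $f^\circ$ be the point nearest to $\tilde f$ in the closed ball with center $Py$ and radius $\gamma C\sqrt V$. Our estimate is

$$\hat f=y-C\,(y-f^\circ). \tag{2.8}$$

**Theorem 2.** *The following hold for every smoother $\tilde f$.*

(i) *If $\lambda\le1$, then $R(\hat f)<n\sigma^2$ for all $\theta$ and $\sigma$.*

(ii) *Let $n\to\infty$, with $k$ either fixed or tending to infinity, and suppose that*

$$k\gamma\to0,\qquad n\gamma^2/k\to\infty. \tag{2.9}$$

*If $k\to\infty$, take $\xi=1$ and $c=c^*$. If $k$ is fixed, take $\xi=\sqrt\gamma$ and $c=(1-\xi)c_1+\xi c_0$, where $c_1$ is feasible, has values in $[0,1]$ and satisfies $E_1(1-c_1)^2\le\varepsilon_k+1/n$. Then (i) applies for large $n$, and*

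$$R(\hat f)\le R(\tilde f)+(1+o(1))\,n\sigma^2\varepsilon_k \tag{2.10}$$

*uniformly in $\tilde f$ and in $(\theta,\sigma)\in\Theta_n$, where*

$$\Theta_n=\{(\theta,\sigma):\ r+\|A\theta\|^2/\sigma^2\le n\gamma^2/16\}.$$

Taking $\tilde f$ to be a constant and applying Theorem 1 shows that the last term of (2.10) cannot be reduced by any constant factor.

*Proof.* Since $\tilde f$ is arbitrary, we may rescale so that $\sigma=1$. Write

$$z=y-\theta,\qquad b=\frac{d}{(1+\lambda)V},\qquad\psi=\min(b,1).$$

Given $y$, the factor $C$ is distributed as $c(X)$ under $P_b$.

(i) Put $D=f^\circ-Py$. Then $\hat f-\theta=z-CAy+CD$ and $\|D\|\le\gamma C\sqrt V$. Using $C\le1$, $\gamma\le1$ and $2\sqrt V\|z\|\le V+\|z\|^2$, we get

$$\|\hat f-\theta\|^2-\|z\|^2\le(1+4\gamma)C^2V-2C\,z'Ay+\gamma C^2\|z\|^2. \tag{2.11}$$

Let $m(b)=E_bc$. For all $b>0$,

$$E_bc^2\le2b\,m(b),\qquad E_bc^2\le(E_bc^2)^{1/2}\le2\psi. \tag{2.12}$$

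The first inequality is (2.1) when $b\le1$, and follows from $0\le c\le1$ when $b>1$. The others follow from it and from $c\le 1$. Differentiating the density gives $bm'(b)=\frac12E_b\{c(X)(X/b-k)\}$, so

$$|b\,m'(b)|\le\sqrt{2k}\,\psi. \tag{2.13}$$

By (2.3), $E_bc_0\ge b/6$ for $b\le1$. As $c_0$ is nondecreasing,

$$m(b)\ge\xi\psi/6\quad\text{for all }b>0. \tag{2.14}$$

The map $y\mapsto m(b)Ay$ is Lipschitz by (2.13), and $(Ay)'\nabla b=-2b$. Stein's identity therefore gives

$$E\,C\,z'Ay=E\{d\,m(b)-2b\,m'(b)\}.$$

Since $V=d/\{(1+\lambda)b\}$ and $4\gamma\le\lambda\le1$, (2.12) and (2.14) give

$$(1+4\gamma)V\,E_bc^2-2d\,m(b)\le-\frac{2(\lambda-4\gamma)}{1+\lambda}\,d\,m(b)\le-\frac{n\xi(\lambda-4\gamma)}{12}\,\psi .$$

It remains to bound the last term of (2.11). Where $\psi<1$ we have $V>n/4\ge20$, and so $\|\nabla\psi\|=2\psi/\sqrt V\le\psi$. Elsewhere $\nabla\psi=0$ almost everywhere. Another use of Stein's identity shows that

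$$E\|z\|^2\psi=nE\psi+E\,z'\nabla\psi\le nE\psi+\tfrac12E(\|z\|^2+1)\psi .$$

Hence $E\|z\|^2\psi\le3nE\psi$, and $E\,C^2\|z\|^2\le6nE\psi$ by (2.12). Taking expectations in (2.11), we obtain

$$R(\hat f)-n\le\Big\{-\frac{n\xi(\lambda-4\gamma)}{12}+6\sqrt k+6n\gamma\Big\}E\psi .$$

This is negative, because $n\xi(\lambda-4\gamma)\ge76(n\gamma+\sqrt k)$.

(ii) By (2.9), $\lambda\le160\gamma/\xi$ for large $n$. Thus $k\lambda\to0$ in both cases, and (i) applies. Let $\mathcal G$ be the event

$$\|z\|\le(1+\gamma)\sqrt n,\qquad|\sqrt V-\sqrt n|\le\gamma\sqrt n,\qquad\|Py-\theta\|\le\gamma\sqrt n/3 .$$

The three norms involved are 1-Lipschitz functions of $z$. On $\Theta_n$ we have $|EV-n|\le n\gamma^2/16$ and $E\|Py-\theta\|^2\le n\gamma^2/16$. Also $\operatorname{Var}\sqrt V\le1$, so $|E\sqrt V-\sqrt n|\le\gamma\sqrt n/2$ for large $n$. The Gaussian concentration inequality then bounds the probability of $\mathcal G^c$ by $4e^{-n\gamma^2/288}$.

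We always have $\|\hat f-\theta\|\le\|z\|+2\sqrt V$, and the right side has fourth moment $O(n^2)$. So $\mathcal G^c$ contributes $O(ne^{-n\gamma^2/576})$ to the risk. By (2.4) and (2.9), this is $o(n\varepsilon_k)$.

Now suppose that $\mathcal G$ occurs, and write $H=1-C$. Then

$$\hat f-\theta=Hz+C(f^\circ-\theta),\qquad\|f^\circ-\theta\|\le2\gamma\sqrt n .$$

If $C\ge1/2$, the ball that defines $f^\circ$ contains $\theta$, and hence $\|f^\circ-\theta\|\le\|\tilde f-\theta\|$. If $C<1/2$, then $C^2\|f^\circ-\theta\|^2\le\gamma^2n\le2\gamma^2nH$. In either case, for large $n$,

$$\|\hat f-\theta\|^2\le\|\tilde f-\theta\|^2+(1+\gamma)^2nH^2+5\gamma nH. \tag{2.15}$$

The event $\mathcal G$ depends only on $y$, and on it $b=1+O(\lambda)$. Condition on $y$.

If $k\to\infty$, then $1-c^*$ is nonincreasing, so for $j=1,2$,

$$E_b(1-c^*)^j\le\max(1,b^{-k/2})\,E_1(1-c^*)^j=(1+o(1))E_1(1-c^*)^j .$$

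By (2.7) and $k\gamma\to0$, the last two terms of (2.15) have conditional expectation at most $(1+o(1))n\varepsilon_k$.

If $k$ is fixed, then $P_b$ tends to $P_1$ in total variation, and $E_1(1-c)^2\le\varepsilon_k+1/n+\xi$ by convexity. Since $\varepsilon_k$ is a positive constant and $\gamma\to0$, the same bound holds. This proves (2.10). □

**Corollary.** *Under the conditions of Theorem 2(ii), consider a sequence of points of $\Theta_n$ at which $R(\tilde f)=n\sigma^2\rho_n$, with $0<\rho_n\to0$.*

(a) *There are safe estimates with risk $O(R(\tilde f))$ along this sequence if and only if $\varepsilon_k=O(\rho_n)$.*

(b) *If $k\ge\kappa^{-1}\log(1/\rho_n)$, then $R(\hat f)\le(1+o(1))R(\tilde f)$. If $k\ge\kappa^{-1}\log n$, then $R(\hat f)\le R(\tilde f)+o(\sigma^2)$.*

(c) *If $k\le a\kappa^{-1}\log(1/\rho_n)$ for some fixed $a<1$, then $R(\delta)/R(\tilde f)\to\infty$ for every sequence of safe estimates $\delta$.*

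*Proof.* Part (a) is immediate from Theorems 1 and 2. Part (b) follows from (2.10), because $\varepsilon_k=o(e^{-\kappa k})$ by (1.2). For (c), take $a<a'<1$. By (1.2) and (2.4), $\varepsilon_k$ is at least a positive constant times $e^{-\kappa k/a'}$ for all $k$. Hence $\varepsilon_k/\rho_n\to\infty$, and Theorem 1 applies. □

## 3. Examples

**Example 1.** *Arbitrary smoothers of a Hölder function.*

Consider the regression model of Section 1, with any design and with $k=O(\log n)$. Take $\gamma=(\log n)^{-2}$, so that (2.9) holds. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals, and let $P$ give the least squares fit by a function that is constant on each.

If $|f(x)-f(x')|\le L|x-x'|^\alpha$ for some $\alpha>0$, then $\|A\theta\|^2\le(n+k)L^2n^{-\alpha}$. Thus every Hölder function, with any fixed $\sigma$, gives a point of $\Theta_n$ for large $n$. The smoother may be a cross-validated spline, a wavelet thresholding rule, a running median or anything else. With $\lceil\kappa^{-1}\log n\rceil$ replicates, (2.8) dominates the raw data for large $n$ and adds only $o(\sigma^2)$ to the total risk at each such function.

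If the smoother has $\rho_n\asymp n^{-2s/(2s+1)}$, the critical number of replicates is asymptotic to

$$\frac{2s}{2s+1}\cdot\frac{\log n}{\kappa}.$$

For $s=2$ this is about $8.3\log n$, in place of $n^{4/5}$.

**Example 2.** *Linear smoothers.*

Let $\tilde f=My$, where $M$ need not be symmetric. A pilot can be obtained from $M$ itself. Let $P$ project onto the span of the right singular vectors of $I-M$ whose singular values are less than $1/2$.

On this span $\|Mv\|\ge\|v\|/2$, so $r\le4\operatorname{tr}M'M$. Moreover $\|A\theta\|\le2\|(I-M)\theta\|$. Therefore

$$r+\|A\theta\|^2/\sigma^2\le4R(My)/\sigma^2 .$$

Consequently (2.10) holds wherever $\rho_n\le\gamma^2/64$. With $\gamma$ and $k$ as in Example 1, this covers nearest neighbor, kernel and spline smoothers at every signal where they converge at a polynomial rate.

**Example 3.** *Shrinking toward a point.*

Take $P=0$ and $\tilde f=0$. Condition (2.9) can be met whenever $k=o(n^{1/3})$. For such $k$, fixed or tending to infinity, Theorems 1 and 2 show that the least risk of a safe estimate at $\theta=0$ is $(1+o(1))n\sigma^2\varepsilon_k$.

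Baranchik's estimates have the form $\{1-a(F)/F\}y$, where $F=\|y\|^2/S$ and $a$ is nondecreasing with $0\le a\le2(n-2)/(k+2)$. Put $\sigma=1$. For $u\ge0$ the function $v\mapsto(v-u)_+^2/v$ is convex. So Jensen's inequality shows that the risk of any such estimate at the origin is at least

$$nE_1\Big(1-\frac{2X}{k+2}\Big)_+^2\ \ge\ \frac{4n}{(k+2)^2}\,P_1\Big(\frac k2-1<X<\frac k2\Big)=ne^{-\kappa k+O(\log k)}.$$

As $k\to\infty$, this exceeds the least possible risk by a factor of at least $\exp\{(1+o(1))\sqrt{k\log k/8}\}$.

## 4. Remarks

**Remark 1.** The upper limit on $k$ in (2.9) is harmless. If $k>k'$, multiply $S$ by an independent $\mathrm{Beta}(k'/2,(k-k')/2)$ variable to obtain a $\sigma^2\chi^2_{k'}$ variable, and form (2.8) with it. The smoother enters the proof only through the pointwise inequalities (2.11) and (2.15), so it may still use the original $S$. Averaging over the beta variable removes the randomization and does not increase the risk. In this way the conclusion of Example 1 holds for every $k\ge\kappa^{-1}\log n$.

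**Remark 2.** Logarithmically many replicates are needed for a polynomial rate even if we ask only for a bounded maximum risk. Suppose that $R(\delta)\le\Lambda n\sigma^2$ everywhere, with $\Lambda\ge1$. The function $c$ in the proof of Theorem 1 then satisfies

$$E_b(c-b)^2\le b^2+(\Lambda-1)b\le\Lambda b .$$

At $b=1/(4\Lambda)$ this forces $E_bc\le3/4$. Arguing as for (2.4), we get

$$R(\delta)\ge\tfrac1{16}\,n\sigma^2(4\Lambda)^{-k/2}\quad\text{at every }(\theta,\sigma).$$

In particular, if $k$ and $\Lambda$ stay bounded, $R(\delta)/n$ cannot tend to zero at even one function.

**Remark 3.** The estimates of Li and Hwang retain a small multiple of the rough residual $y-My$. The estimate (2.8) usually retains none. In Theorem 2(ii), let $k\to\infty$ and suppose that $\|\tilde f-\theta\|=o_p(\gamma\sigma\sqrt n)$ along a sequence in $\Theta_n$. Since $c^*(x)=1$ for $x\ge k/2$ when $k$ is large, we have $C=1$ and $f^\circ=\tilde f$ with probability tending to one. On that event $\hat f$ is exactly $\tilde f$.

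**Remark 4.** Normality is used in both theorems, and we make no claim for other errors. Domination in Theorem 2 holds for all parameters, whereas (2.10) is asserted only on $\Theta_n$. The constant 80 has not been optimized, and the condition $\lambda\le1$ requires a large $n$.

## Appendix

**Proof of Proposition 1.** Throughout, $k$ is large and $K$ denotes an absolute constant that may change from line to line. Put

$$\eta=k^{-1/4}\log k,\qquad J=[\,1/2-k^{-1/2}\log k,\ 1/2).$$

We use two standard facts. The first, from Lemma 1 of Laurent and Massart (2000), is that for $a>0$

$$P(\chi^2_k\ge k+2\sqrt{ka}+2a)\le e^{-a},\qquad P(\chi^2_k\le k-2\sqrt{ka})\le e^{-a}. \tag{A.1}$$

The second follows from Stirling's formula and Cramér's theorem (Feller 1971, Section XVI.7). With $\phi$ and $\Phi$ the standard normal density and distribution function, uniformly in $|u|\le K\log k$,

$$g_k(k+u\sqrt{2k})\sim\phi(u)/\sqrt{2k},\qquad G_k(k+u\sqrt{2k})\sim\Phi(u). \tag{A.2}$$

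*Step 1: the location of $s_k$.* The function $bG_k^{-1}(\pi(b))$ is continuous and tends to zero at both ends of $(0,1/2)$. It therefore has a maximizer $b_k$.

Apply (A.1) with $a=\log(2/b^2)$. Since $b\sqrt a$ and $ba$ are bounded, $P_b(X>bk+K\sqrt k)\le b^2/2$ for all $b<1/2$. Hence

$$P_b\big(X>k/2-\tfrac12\sqrt k\log k\big)\le b^2/2\qquad\text{for }b<1/2,\ b\notin J. \tag{A.3}$$

As $1-\pi(b)>b^2/2$, such $b$ have $bG_k^{-1}(\pi(b))\le k/2-\frac12\sqrt k\log k$.

For $b\in J$ we have $\pi(b)\le8k^{-1/2}\log k$, and (A.2) gives

$$bG_k^{-1}(\pi(b))\le k/2-(1+o(1))\sqrt{k\log k/2}.$$

At $b=1/2-k^{-1/2}$ we have $\pi(b)\sim8k^{-1/2}$, and the last display holds with equality. This proves the first part of (2.6) and shows that $b_k\in J$.

*Step 2: the densities near $s_k$.* The logarithmic derivative of $g_{k,b}$ is $(k/2-1)/x-1/(2b)$. Consequently, uniformly in $b\in J$ and $|x-s_k|\le2w$,

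$$g_{k,b}(x)=(1+O(\eta))\,g_{k,b}(s_k),\qquad g_k(x)=(1+O(\eta))\,g_k(s_k)\,e^{(x-s_k)/2}. \tag{A.4}$$

By (A.2), $g_{k,b}(s_k)\ge\exp(-K\log^2k)$ for $b\in J$.

Stirling's formula gives $\log g_k(k/2)=-\kappa k+O(\log k)$, and the logarithmic derivative of $g_k$ is $1/2+o(1)$ on $[s_k,k/2]$. So (1.2) will follow from (2.6).

*Step 3: the lower bound.* Put $b=b_k$, $t_0=s_k-2$ and $\mu=g_k(t_0)/g_{k,b}(t_0)$. Let

$$\ell(x)=\frac{\mu g_{k,b}(x)}{g_k(x)+\mu g_{k,b}(x)}=\frac1{1+e^{\beta(x-t_0)}},\qquad\beta=\frac{1-b}{2b}\ge\frac12 .$$

Given a feasible $c$, write $q=(1-c)/(1-b)$. Then (2.1) at this $b$ says that

$$E_b(2q-q^2)\ge\pi(b)=G_{k,b}(s_k).$$

Completing the square gives, pointwise,

$$q^2g_k-\mu(2q-q^2)g_{k,b}\ge-\mu\,\ell\,g_{k,b}.$$

Therefore

$$E_1q^2\ge\mu\int\big(1_{\{x\le s_k\}}-\ell(x)\big)g_{k,b}(x)\,dx .$$

The function $1_{\{x\le t_0\}}-\ell(x)$ is odd about $t_0$, and its absolute value is at most $e^{-|x-t_0|/2}$. By Step 2, its integral against $g_{k,b}$ is $o(g_{k,b}(t_0))$. The remaining interval $(t_0,s_k]$ contributes $(2+o(1))g_{k,b}(t_0)$. Thus $E_1q^2\ge(2+o(1))g_k(t_0)$. Since $(1-b)^2\ge1/4$, (A.4) gives

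$$\varepsilon_k\ge(1+o(1))\,g_k(s_k)/(2e).$$

*Step 4: feasibility of $c^*$.* For $b\ge1/2$, (2.1) holds because $0\le c^*\le1$. Let $b<1/2$.

Suppose first that $P_b(X\ge t-w)\le b^2/2$. Since $c^*=c_0$ below $t-w$, (2.3) gives

$$E_b(c^*-b)^2\le\frac{2b^2}{k+2}+\frac{b^2}2\le b^2 .$$

Otherwise $b\in J$, by (A.3) and Step 1, and $G_{k,b}(t-w)<0.9$. Write $t/b=k+u\sqrt{2k}$. The last inequality, (A.2) and Step 1 show that

$$-(1+o(1))\sqrt{\log k}\le u\le2 .$$

The ratio $\Phi/\phi$ is bounded on $(-\infty,2]$. With $\bar g=g_{k,b}(t)$, (A.2) and (A.4) therefore give

$$\bar g\ge k^{-2},\qquad G_{k,b}(t+w)\le K\sqrt k\,\bar g. \tag{A.5}$$

Put $v=b-c_0$. Then $c^*-b=(1-b)(1-\omega)-\omega v$, and so

$$E_b(c^*-b)^2\le(1-b)^2\{1-E_b(2\omega-\omega^2)\}+2E_b\,\omega(1-\omega)|v|+E_b\,\omega^2v^2. \tag{A.6}$$

We bound the three terms in turn. Write $2\omega-\omega^2=\omega+\omega(1-\omega)$. The function $\omega-1_{\{x\le t\}}$ is odd about $t$ with bounded $L^1$ norm, and $\int\omega(1-\omega)\,dx=2+O(e^{-w/2})$. By (A.4) and the definitions of $t$ and $s_k$,

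$$\begin{aligned}E_b(2\omega-\omega^2)&=G_{k,b}(t)+(2+O(\eta))\bar g\\&=G_{k,b}(s_k)+(k^{-1/8}+O(\eta))\bar g\ \ge\ \pi(b)+(k^{-1/8}+O(\eta))\bar g .\end{aligned}$$

On $|x-t|\le w$ we have $|v|=O(k^{-1/2}\log k)$, so the second term of (A.6) is $O(\eta\bar g)$.

For the third term, $|v|\le1$ always. By (A.1), $v^2\le Kk^{-1}\log k$ except with probability at most $2k^{-3}$. Hence (A.5) gives

$$E_b\,\omega^2v^2\le Kk^{-1}(\log k)\,G_{k,b}(t+w)+2k^{-3}=O(\eta\bar g).$$

Since $(1-b)^2(1-\pi(b))=b^2$, (A.6) becomes

$$E_b(c^*-b)^2\le b^2-\{(1-b)^2k^{-1/8}+O(\eta)\}\bar g .$$

This is at most $b^2$ for large $k$, uniformly in $b$, because $\eta=o(k^{-1/8})$.

*Step 5: the error of $c^*$.* We have $1-c^*=\omega(1-c_0)$. The logarithmic derivative of $g_k$ is at least $1/2$ below $t-w$. Hence

$$G_k(t-w)\le2g_k(t-w)=o(g_k(t)).$$

On $|x-t|\le w$ we have $1-c_0=1/2+o(1)$. So (A.4) yields

$$E_1(1-c^*)^2=(1+o(1))\,\frac{g_k(t)}4\int_{-\infty}^\infty\frac{e^{x/2}}{(1+e^{x/2})^2}\,dx=(1+o(1))\,\frac{g_k(s_k)}{2e}.$$

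In the same way, $E_1(1-c^*)\le E_1\omega=O(w\,g_k(t))$. Together with Steps 3 and 4, these two estimates prove (2.6) and (2.7). □
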